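# The Optimal Error Floor of Parallel Methods Under Unequally Biased Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of parallel methods with biased gradients usually end with an error floor set by one common bias level. In composite problems, a worker's bias depends on how much data it holds, and this can vary widely. We determine the best attainable accuracy for every distribution of the data. Suppose that $n$ workers drawn from a population hold $m_1\ge\dots\ge m_n$ samples, and put $m_{n+1}=1$. On smooth non-convex composite problems, the dimension-free minimax value of $\mathbf E\|\nabla f\|^2$ is $\max\{(k^2m_k)^{-1/3}: m_k\le k\}$, up to a squared logarithm. A parallel momentum method attains this value. The lower bound holds for all algorithms, even with unlimited computation and data reuse. In particular, the error is at least of the order of the reciprocal h-index of the data sizes. We also show that $\Theta(\epsilon^{-4})$ samples, without logarithmic factors, are necessary and sufficient to find an $\epsilon$-stationary point. Unbiased problems of the same smoothness need only $O(\epsilon^{-3})$.

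## I. Introduction

Large learning problems are commonly solved by a server together with many workers. In federated learning and meta-learning, the participating workers are a sample from a larger population, and the goal is to

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x):=\mathbf E_\xi[f_\xi(x)],\tag{1}
$$

where $f_\xi$ is the loss of worker $\xi$. Parallel momentum methods address (1) by stepping along a moving average of the gradients reported by the workers.

These gradients are often biased. Beikmohammadi, Khirirat and Magnússon [1] showed that, under a bound on the gradient error, $K$ rounds of parallel momentum bring the squared gradient norm to $O(1/K)$ plus an error floor. One of their applications is the composite loss

$$
f_\xi(x)=F_\xi(g_\xi(x)),\qquad g_\xi(x)=\mathbf E_{\zeta\mid\xi}[g_{\xi,\zeta}(x)].\tag{2}
$$

If every worker estimates $g_\xi$ from $m$ samples, the floor is of order $1/m$.

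Such a bound does not say which part of the floor is due to the method and which part is due to the data. The question matters when data sizes are unequal. A worker with much data can reproduce the bias of a worker with little data by subsampling, so it can help to correct that bias. At one fixed point, a few such workers suffice. Can they also correct the others throughout an optimization run, if their data may be reused without limit?

### A. Contributions

We show that they cannot, and we determine how many are needed. For data sizes $\mathbf m=(m_1\ge\dots\ge m_n\ge1)$, put $m_{n+1}=1$ and

$$
\mathcal R(\mathbf m)=\max\big\{(k^2m_k)^{-1/3}\;:\;1\le k\le n+1,\ m_k\le k\big\}.\tag{3}
$$

Our main result, Theorem 3, identifies $\mathcal R(\mathbf m)$ as the minimax value of $\mathbf E\|\nabla f\|^2$ for (1)–(2), up to a squared logarithm. The term $k=n+1$ is the usual $n^{-2/3}$ rate of unbiased methods. The other terms are the price of bias. They say that accuracy $\epsilon$ requires about $\epsilon^{-3}/\sqrt m$ workers with at least $m$ samples each, simultaneously for all $m\lesssim\epsilon^{-2}$.

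The key step is Theorem 2. It shows that getting a constant factor below a bias of order $\epsilon$ can require $\Omega(\epsilon^{-2})$ distinct accurate workers, however many biased workers are available. As a further consequence, Theorem 4 shows that the total sample complexity of (1)–(2) is $\Theta(\epsilon^{-4})$, even when the data are collected adaptively.

### B. Organization

Section II discusses earlier work. Section III gives general upper and lower bounds, and Section IV applies them to composite problems. The proofs are in Section V, and Section VI concludes. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences, and $[n]=\{1,\dots,n\}$.

## II. Related Works

All complexities below refer to reaching gradient norm $\epsilon$.

### A. Unbiased Gradient Estimation

Recursive variance reduction [2] and its momentum form [3] achieve the rate $\epsilon^{-3}$ when the sampled losses are smooth. Under mean-squared smoothness, Arjevani et al. [4] proved a matching lower bound on the number of local gradient queries, building on the chain functions of [5]. Foster et al. [6] distinguished query complexity from *sample complexity*, in which each sampled function is revealed completely, and showed that the two can differ greatly in convex problems. Our lower bounds hold in this stronger model.

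### B. Biased Gradient Estimation: Composite Problems

Problem (1)–(2) is also called conditional stochastic optimization. Hu et al. [7] obtained complexity $O(\epsilon^{-6})$, and $O(\epsilon^{-5})$ with variance reduction, using a common inner batch size. Their lower bounds concern abstract oracles with prescribed bias and variance, so they do not restrict other uses of the samples.

Multilevel Monte Carlo [8] improves the rate to $\tilde O(\epsilon^{-4})$ [9]. It has been combined with variance reduction in [10]. He and Kasiviswanathan [11] reach $O(\epsilon^{-3.5})$ under higher-order smoothness of $F_\xi$, and they leave the relaxation of this condition to future work. For a fixed set of $n$ workers, the method of [12] needs $O(n\epsilon^{-3})$ samples. These works leave a gap between $\epsilon^{-3}$ and $\epsilon^{-4}$ under first-order smoothness, and they do not give minimax bounds for prescribed, unequal data sizes.

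### C. Biased Gradient Estimation: General Cases and Techniques

General bias models were analyzed for SGD in [13] and for parallel momentum in [1]. Our algorithm combines two known ingredients: multilevel differences [8]–[10] and the momentum correction of [3].

The lower bounds also borrow several ideas. Localizing the hidden part of a chain near its frontier goes back to [4], and a related splitting appears in bilevel lower bounds [14]. Adding many coordinates that a finite sample cannot distinguish from useful ones is familiar from [15]. We also use Shamir's secret sharing [16]. Our construction couples these tools to a product of worker labels, in which each worker extends the traceable part of a chain by only one step.

## III. Convergence and Limits of Parallel Methods with Biased Gradients

We first consider gradient estimators that come at several levels of accuracy.

**Assumption 1** (Smoothness and lower boundedness). The function $f$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.

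**Assumption 2** (Nested bias). A random worker has gradient estimators $G_0,\dots,G_J$. The differences $D_0=G_0$ and $D_l=G_l-G_{l-1}$ satisfy, for all $x,y$,

$$
\mathbf E\|D_l(x)\|^2\le\sigma_l^2,\qquad \mathbf E\|D_l(x)-D_l(y)\|^2\le\bar L^2\|x-y\|^2 .
$$

Moreover, $\|\mathbf E\,G_J(x)-\nabla f(x)\|\le\delta$.

***Multilevel parallel momentum.*** Each round $t=0,\dots,K-1$ uses fresh independent workers. Let $\bar D_l^t$ be the average of $D_l$ over $b_l$ of them. Batches at different levels of the same round may overlap. The server sets $x^0=0$ and $v_l^0=\bar D_l^0(x^0)$, and keeps one momentum vector per level:

$$
v_l^t=v_l^{t-1}+\beta_l\big(\bar D_l^t(x^t)-v_l^{t-1}\big)+(1-\beta_l)\big(\bar D_l^t(x^t)-\bar D_l^t(x^{t-1})\big),\tag{4}
$$

$$
x^{t+1}=x^t-\gamma v^t,\qquad v^t=\sum_{l=0}^Jv_l^t.\tag{5}
$$

Here $\beta_l\in(0,1]$. The output $\hat x$ is drawn uniformly from $x^0,\dots,x^{K-1}$. Define

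$$
U=\sum_l(\beta_lb_l)^{-1/2},\qquad V=\sum_l\sigma_l\sqrt{\beta_l/b_l},\qquad\bar\sigma=\max_l\sigma_l .
$$

For a random sequence $z$, write $\|z\|_K^2=K^{-1}\sum_{t<K}\mathbf E\|z^t\|^2$.

**Lemma 1.** Under Assumption 2, the error $\eta^t=v^t-\nabla f(x^t)$ satisfies

$$
\|\eta\|_K\le\delta+U\bar\sigma/\sqrt K+\sqrt2\,V+\sqrt2\,\gamma\bar LU\|v\|_K .
$$

*Proof.* See Section V-A.

**Theorem 1** (Upper bound). Let Assumptions 1 and 2 hold, and let $\gamma=\min\{1/(2L),1/(4\bar LU)\}$. Then

$$
\mathbf E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\gamma K}+\frac{4U^2\bar\sigma^2}{K}+8V^2+4\delta^2 .
$$

*Proof.* See Section V-B.

Only the smallest bias, $\delta$, remains in this bound. However, the method uses a new accurate worker in every round. The next theorem shows that this expense is unavoidable. In its statement, $\tilde f_w$ is a biased version of the loss $f_w$.

**Theorem 2** (Lower bound). There is a universal constant $C_0$ with the following property. For all integers $T,n\ge1$, there are integers $d,W$ and functions

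$$
f_w=\tilde f_w+h_w:\mathbb R^d\to\mathbb R\quad(w\in[W]),\qquad\bar f=\frac1W\sum_wf_w,
$$

such that:

1. The function $\tilde f_w$ is $C_0\sqrt T$-Lipschitz, and $h_w$ is $C_0$-Lipschitz with values in $[0,1]$. Both have $C_0$-Lipschitz gradients. Moreover, $\bar f(0)-\inf\bar f\le10T$.
2. Draw a permutation $\pi$ of the coordinates and types $w_1,\dots,w_n\in[W]$, uniformly and independently. Give an algorithm all the functions $\tilde f_{w_i}\circ\pi$. Let it *open* at most $T-1$ adaptively chosen workers, where opening worker $i$ reveals $h_{w_i}\circ\pi$. For every such randomized algorithm, the output satisfies

$$
\mathbf P\big(\|\nabla(\bar f\circ\pi)(\hat x)\|\ge1/200\big)\ge3/4 .
$$

*Proof.* See Section V-C.

**Remark 1.** Take $T\asymp\epsilon^{-2}$ and replace $f_w(x)$ by $\epsilon^2f_w(x/\epsilon)$. The Lipschitz constants, smoothness constants and initial gap become $O(1)$, and each worker's gradient bias becomes $O(\epsilon)$. At a fixed point, a constant number of opened workers estimate the mean bias to any fixed fraction of $\epsilon$. Yet reaching gradient norm below $\epsilon/200$ requires $\Omega(\epsilon^{-2})$ opened workers. This is the order of the number of steps of gradient descent.

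## IV. Applications

### A. Composite Problems with Unequal Data Sizes

We return to (1)–(2), with $g_{\xi,\zeta}:\mathbb R^d\to\mathbb R^{d'}$.

**Assumption 3** (Composite losses).

1. Each $g_{\xi,\zeta}$ is 1-Lipschitz and has a 1-Lipschitz Jacobian in operator norm. Also, $\mathbf E_{\zeta\mid\xi}\|g_{\xi,\zeta}(x)-g_\xi(x)\|^2\le1$ for all $x$.
2. Each $F_\xi$ is $L_\xi$-Lipschitz and has an $L_\xi$-Lipschitz gradient, where $\mathbf EL_\xi^2\le1$.
3. The objective $f$ is finite, and $f(0)-\inf f\le1$.

Replacing the ones by other fixed positive numbers changes only the constants in our results. We call $L_\xi\equiv1$ the *uniform case*; it corresponds to Proposition 3 of [1]. Sampled outer functions, as in [1], are covered by including the outer sample in $\xi$.

Given inner samples $\zeta_1,\zeta_2,\dots$ of a worker, define

$$
G_l(x)=\nabla g_{\xi,\zeta_1}(x)^\top\,\nabla F_\xi\Big(2^{-l}\sum_{j\le2^l}g_{\xi,\zeta_j}(x)\Big).\tag{6}
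$$

A worker can compute $D_l$ whenever it has at least $2^l$ samples.

**Proposition 1.** Under Assumption 3, $\|\nabla f\|\le1$ everywhere. Assumptions 1 and 2 hold for (6) with $L=2$, $\Delta=1$, $\bar L=4$, $\sigma_l=3\cdot2^{-l/2}$ and $\delta=2^{-J/2}$.

*Proof.* See Section V-D.

For lower bounds, we allow much more general algorithms. Workers $\xi_1,\dots,\xi_n$ are drawn independently. An algorithm receives the complete function $F_{\xi_i}$ and complete descriptions of the conditionally independent inner functions $g_{\xi_i,\zeta_{ij}}$ sampled at worker $i$. Its output may be any randomized function of these data.

**Proposition 2.** Let $1\le m\le k$ and $n\ge1$ be integers. There is a finite family of populations satisfying Assumption 3 with the following property. For every algorithm that receives at most $m$ inner samples from each worker $i\ge k$, some population in the family gives

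$$
\mathbf P\big(\|\nabla f(\hat x)\|^2\ge c\,(k^2m)^{-1/3}\big)\ge1/2 .
$$

If $m=k$, the family belongs to the uniform case. The conclusion then also holds for algorithms that sample adaptively and take more than $m$ samples from at most $k-1$ workers.

*Proof.* See Section V-E.

Let $\mathcal E(\mathbf m)$ be the minimax value of $\mathbf E\|\nabla f(\hat x)\|^2$ when worker $i$ has $m_i$ inner samples. The infimum is over all algorithms, which may know the dimensions. The supremum is over all dimensions and all populations satisfying Assumption 3. We can now state the main result.

**Theorem 3** (Optimal error floor). For all data sizes $\mathbf m$,

$$
c\,\mathcal R(\mathbf m)\;\le\;\mathcal E(\mathbf m)\;\le\;C\,\mathcal R(\mathbf m)\log^2\frac2{\mathcal R(\mathbf m)} .
$$

Method (4)–(6) attains the upper bound while using each worker in at most one round. In the uniform case, the minimax value is still at least $c/H$, where $H=\max\{i\le n:m_i\ge i\}$ is the h-index of the data sizes.

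*Proof.* See Section V-F.

**Remark 2.** Giving the $H$ richest workers arbitrarily many additional samples changes $\mathcal R(\mathbf m)$ by at most a constant factor. Thus a few very large data sets cannot replace many moderately large ones.

### B. A Fixed Sample Budget

Suppose now that the algorithm may recruit workers and request inner samples adaptively. Each recruitment and each inner sample costs one unit. Computation on data already collected is free.

**Theorem 4** (Total sample complexity). With a budget of $N$ units, the minimax value of $\mathbf E\|\nabla f(\hat x)\|^2$ is $\Theta(N^{-1/2})$. This holds both under Assumption 3 and in the uniform case. Equivalently, $\Theta(\epsilon^{-4})$ samples are necessary and sufficient for $\mathbf E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

*Proof.* See Section V-G.

If $g_\xi$ were observed exactly, $O(\epsilon^{-3})$ workers would suffice [2]. Bias therefore costs at least a factor of order $1/\epsilon$ in data. Theorem 4 also shows that the $\epsilon^{-3.5}$ rate of [11] cannot extend to Assumption 3 with dimension-free constants.

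### C. Even and Power-Law Data Sizes

If every $m_i$ equals $m$, then (3) gives

$$
\mathcal R=\max\{1/m,\ (n+1)^{-2/3}\}.
$$

Under the constraint $nm\le N$, its minimum is of order $N^{-2/5}$. Hence the $\epsilon^{-5}$ rate of [7] cannot be improved under Assumption 3 when the data are split evenly. An even split is polynomially worse than the best uneven one.

If $m_i=\lfloor(n/i)^a\rfloor$ for a fixed $a>0$, then $H\asymp n^{a/(1+a)}$ and $k^2m_k\asymp n^ak^{2-a}$. Therefore

$$
\mathcal R\asymp n^{-\min\{a/(1+a),\,2/3\}} .
$$

Bias worsens the exponent exactly when $a<2$. In that range $\mathcal R\asymp1/H$, so the exponent is also optimal in the uniform case.

## V. Proofs

### A. Proof of Lemma 1

Let $\mu_l(x)=\mathbf ED_l(x)$, $e_l^t=v_l^t-\mu_l(x^t)$ and $N_l^t=\bar D_l^t-\mu_l$. By (4),

$$
e_l^t=(1-\beta_l)e_l^{t-1}+\beta_lN_l^t(x^t)+(1-\beta_l)\big(N_l^t(x^t)-N_l^t(x^{t-1})\big).
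$$

The last two terms have mean zero given the earlier rounds. Hence

$$
\mathbf E\|e_l^t\|^2\le(1-\beta_l)\mathbf E\|e_l^{t-1}\|^2+\frac{2\beta_l^2\sigma_l^2+2\bar L^2\gamma^2\,\mathbf E\|v^{t-1}\|^2}{b_l}.
$$

Summing over $t$ and using $\mathbf E\|e_l^0\|^2\le\sigma_l^2/b_l$ gives

$$
\|e_l\|_K^2\le\frac{\sigma_l^2}{K\beta_lb_l}+\frac{2\beta_l\sigma_l^2}{b_l}+\frac{2\bar L^2\gamma^2\|v\|_K^2}{\beta_lb_l}.
$$

Take square roots and use $\|\eta\|_K\le\delta+\sum_l\|e_l\|_K$. ∎

### B. Proof of Theorem 1

Smoothness and $\gamma\le1/(2L)$ give

$$
f(x^{t+1})\le f(x^t)-\frac\gamma2\|\nabla f(x^t)\|^2-\frac\gamma4\|v^t\|^2+\frac\gamma2\|\eta^t\|^2 .
$$

Summing over $t$, we obtain

$$
\mathbf E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\gamma K}-\frac12\|v\|_K^2+\|\eta\|_K^2 .
$$

By Lemma 1,

$$
\|\eta\|_K^2\le4\delta^2+4U^2\bar\sigma^2/K+8V^2+8\gamma^2\bar L^2U^2\|v\|_K^2 .
$$

The last term is at most $\frac12\|v\|_K^2$, which proves the claim. ∎

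### C. Proof of Theorem 2

The population loss will consist of many parallel chains of length $T$, hidden among decoy coordinates. Every coordinate carries one label for each worker type. A worker connects consecutive positions of a chain only by switching its own label from one class to another. Opening fewer than $T$ workers therefore cannot connect the start of a chain to its end. The proof has five steps.

We use the standard fact that a $C^1$ function has a $C$-Lipschitz gradient if, along every unit-speed line, it is piecewise $C^2$ with second derivative bounded in absolute value by $C$.

**Step 1) A chain whose links have bounded total size.** Define $\theta$ and $\omega$ by

$$
\theta(0)=0,\qquad\theta'(t)=\max\{0,1-|t-1|\},\qquad\omega(t)=\frac1{1+e^t}.
$$

Then $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[2,\infty)$. Moreover,

$$
(\theta')^2=2\min\{\theta,1-\theta\},\qquad-\omega'\ge1/10\ \text{ on }[-2,2].\tag{7}
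$$

Let $(\mathcal Z,\mu)$ be a finite set with positive weights of arbitrary total mass. Fix a subset $\mathcal Z_0$, called the *source*. For $p,q\in L^2(\mu)^T$, put $p_0=2\cdot\mathbf 1_{\mathcal Z_0}$ and define, for $j\in[T]$,

$$
a_j=\theta(p_{j-1})\big(1-\theta(q_j)\big),\qquad\nu_j=\int a_j\,d\mu,\qquad Y_j=\int a_j\,\omega(q_j)\,d\mu .
$$

Let $M_j=\sum_{i\le j}\nu_i$, $Z=\sum_j\int\theta(q_j)\,d\mu$ and $q^-=\max\{-q,0\}$. The two parts of the chain are

$$
\Phi(q)=9Te^{-Z/T}+\sqrt{1+\|q^-\|^2},\qquad h(p,q)=\sum_{j=1}^Te^{-M_j}Y_j .\tag{8}
$$

**Lemma 2.** For every choice of $(\mathcal Z,\mu,\mathcal Z_0)$, the function $h$ is $C$-Lipschitz with values in $[0,1]$, and $\Phi$ is $C\sqrt T$-Lipschitz. Both have $C$-Lipschitz gradients.

*Proof.* For every nonincreasing $\varphi\ge0$,

$$
\sum_j\varphi(M_j)\nu_j\le\int_0^\infty\varphi(t)\,dt.\tag{9}
$$

Since $0\le Y_j\le\nu_j$, this gives $0\le h\le1$.

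Let dots denote derivatives along a line with unit direction $(\dot p,\dot q)$. Put $t_j^2=\|\dot p_{j-1}\|^2+\|\dot q_j\|^2$, where $\dot p_0=0$. Then $\sum_jt_j^2\le1$. By (7), the first partial derivatives of $a_j$ and $a_j\omega(q_j)$ are bounded pointwise by $C\sqrt{a_j}$. Their second partial derivatives are bounded by $C$. The Cauchy–Schwarz inequality yields

$$
|\dot\nu_j|,|\dot Y_j|\le C\sqrt{\nu_j}\,t_j,\qquad|\ddot\nu_j|,|\ddot Y_j|\le Ct_j^2,\qquad|\dot M_j|\le C\sqrt{M_j},\qquad|\ddot M_j|\le C .
$$

Consequently,

$$
|\dot h|+|\ddot h|\le C\sum_je^{-M_j}\Big((1+M_j)\nu_j+\sqrt{(1+M_j)\nu_j}\;t_j+t_j^2\Big).
$$

The middle term is at most the sum of the other two. The right side is therefore at most $C$, by (9) with $\varphi(t)=(1+t)e^{-t}$.

Similarly, $|\dot Z|\le\sqrt{2Z}$ and $|\ddot Z|\le1$. The first two derivatives of $9Te^{-Z/T}$ are thus bounded by

$$
9\sqrt{2Z}\,e^{-Z/T}\le9\sqrt T\qquad\text{and}\qquad9(1+2Z/T)e^{-Z/T}\le18 .
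$$

Finally, the gradient of the second term of $\Phi$ is $-q^-/\sqrt{1+\|q^-\|^2}$. It is 1-Lipschitz and has norm at most 1. ∎

**Lemma 3.** Suppose that $\mu$ is a probability measure and $\mathcal Z_0=\mathcal Z$. Put $\Psi(X)=\Phi(X)+h(X,X)$ and $\Gamma=-\nabla\Psi(X)$. Then $\Gamma\ge0$, and $\Gamma_j=0$ wherever $X_j\ge2$. If $X_T=0$, then $\|\Gamma\|\ge1/50$.

*Proof.* Regard $h$ as a function of the $a_j$, with the factors $\omega(X_j)$ held fixed. Its $L^2(\mu)$ gradient with respect to $a_j$ is

$$
e^{-M_j}\omega(X_j)-\sum_{i\ge j}e^{-M_i}Y_i\in[-1,1].
$$

The variable $X_j$ enters only $a_j$ and, if $j<T$, $a_{j+1}$. Each of these derivatives is at most $\theta'(X_j)$ in absolute value. Also, $Z\le T$, so $9e^{-Z/T}\ge3$. It follows that

$$
\Gamma_j\ge\theta'(X_j)+e^{-M_j}a_j|\omega'(X_j)|+\frac{X_j^-}{\sqrt{1+\|X^-\|^2}}\ge0.\tag{10}
$$

Where $X_j\ge2$, we have $\theta'(X_j)=a_j=X_j^-=0$, and every term of the gradient vanishes.

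Now let $X_T=0$, and assume that $\|\Gamma\|\le1/2$, since otherwise we are done. By (10),

$$
\|\theta'(X)\|\le\|\Gamma\|,\qquad\|X^-\|^2\le\tfrac43\|\Gamma\|^2,\qquad\sum_j\mu(X_j<-2)\le\tfrac13\|\Gamma\|^2 .
$$

Wherever $X_j\ge-2$, relations (7) and (10) give $e^{-2M_j}a_j^2\le100\,\Gamma_j^2$.

For $u,v\in[0,1]$, we have $uv(1-uv)\le u(1-u)+v(1-v)$. Setting $X_0=2$ and using (7), we obtain

$$
a_j\le a_j^2+\tfrac12\theta'(X_{j-1})^2+\tfrac12\theta'(X_j)^2 .
$$

Multiply by $e^{-2M_j}$, integrate and sum. The preceding estimates give

$$
\sum_je^{-2M_j}\nu_j\le102\,\|\Gamma\|^2 .
$$

On the other hand, $a_j\ge\theta(X_{j-1})-\theta(X_j)$, so $M_T\ge1$. Since $\nu_j\le1$,

$$
\sum_je^{-2M_j}\nu_j\ge e^{-2}\sum_je^{-2M_{j-1}}\nu_j\ge e^{-2}\int_0^1e^{-2t}\,dt>0.05 .
$$

Together, these inequalities give $\|\Gamma\|>1/50$. ∎

**Step 2) The workers.** The integers $W>n$ and $s\ge3$ will be chosen in Step 5. Let $\Omega$ be a set of $s^2$ labels. Fix disjoint subsets $\Omega_0,\Omega_1$ of size $s$, and put $\Omega_+=\Omega_0\cup\Omega_1$.

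The coordinates of $x$ are the pairs $(j,r)\in[T]\times\Omega^W$. We use the inner product

$$
\langle x,y\rangle=(2s)^{-W}\sum_{j,r}x(j,r)\,y(j,r).
$$

A scalar change of variables turns it into the standard Euclidean inner product.

For $w\in[W]$, let $\mathcal Z=\Omega^{[W]\setminus\{w\}}$, with weight $(2s)^{-(W-1)}$ at each point. Take the source $\mathcal Z_0=\Omega_+^{[W]\setminus\{w\}}$, which has mass 1.

For $j\in[T]$, $z\in\mathcal Z$ and $b\in\{0,1\}$, the *$w$-cell* $(j,z,b)$ consists of the $s$ coordinates $(j,r)$ with $r_{-w}=z$ and $r_w\in\Omega_b$. Let $p_j^w(z)$ and $q_j^w(z)$ be the means of $x$ over the cells $(j,z,0)$ and $(j,z,1)$, respectively.

Let $P_w$ be the orthogonal projection that averages over each $w$-cell and sets all remaining coordinates to zero. Then $(p^w,q^w)$ depends only on $P_wx$, and

$$
\|p^w\|^2+\|q^w\|^2=2\|P_wx\|^2 .
$$

Put $h_w(x)=h(p^w,q^w)$ and $\phi_w(x)=\Phi(q^w)+h_w(x)$. By Lemma 2, there is a universal $C_1\ge1$ such that $\phi_w$ is $\ell$-Lipschitz with $\ell=C_1\sqrt T$, and

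$$
\|\nabla\phi_w(x)-\nabla\phi_w(y)\|\le C_1\|P_w(x-y)\|.\tag{11}
$$

Finally, define

$$
R=400\,\ell\sqrt T,\qquad\psi(x)=2\ell\sqrt{R^2+\|x\|^2},\qquad\tilde f_w(x)=\Phi(q^w)+\psi(x).
$$

Thus $f_w=\phi_w+\psi$. The function $\psi$ is $2\ell$-Lipschitz, has a 1-Lipschitz gradient, and is minimized at $0$. Also, $\phi_w\ge1$ and $\phi_w(0)\le9T+2$. Together with Lemma 2, this proves part 1 of the theorem. Note that $\ell$ and $R$ do not depend on $s$ or $W$.

**Step 3) Symmetries of the observed functions.** Fix sets $S\subseteq I\subseteq[W]$ with $|I|\le n$ and $|S|\le T-1$. They represent the opened and the observed types. Write a coordinate as $(j,\alpha,\kappa)$, where $\alpha\in\Omega^I$ and $\kappa\in\mathcal L:=\Omega^{[W]\setminus I}$. Put $\mathcal L_+=\Omega_+^{[W]\setminus I}$.

Call $(j,\alpha)$ *reachable* if

$$
\alpha\in\Omega_+^I\qquad\text{and}\qquad j\le\#\{w\in S:\alpha_w\in\Omega_1\}.\tag{12}
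$$

No pair with $j=T$ is reachable.

Let $\mathcal G$ be the group of pairs $(\tau_1,\tau_2)$ of permutations of $\mathcal L$ with $\tau_1(\mathcal L_+)=\mathcal L_+$. Such a pair acts on $(j,\alpha,\kappa)$ by applying $\tau_1$ to $\kappa$ if $(j,\alpha)$ is reachable, and $\tau_2$ otherwise. We claim that $\mathcal G$ preserves $\tilde f_w$ for $w\in I$, and preserves $h_w$ for $w\in S$.

For $w\in I$, reachability is constant on every $w$-cell. Hence $\mathcal G$ permutes the $w$-cells without changing $j$ or $b$. It therefore preserves $\Phi(q^w)$. It also preserves $\psi$.

Now let $w\in S$. The function $h_w$ depends only on the multisets $\{(p^w_{j-1}(z),q^w_j(z)):z\in\mathcal Z\}$ for $j\in[T]$. These are preserved:

- For $j\ge2$, passing from the cell $(j-1,z,0)$ to $(j,z,1)$ increases both sides of the inequality in (12) by one. The two cells have the same reachability, so they are moved together.
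- For $j=1$, every cell $(1,z,1)$ with $z\in\mathcal Z_0$ is reachable and has $\kappa\in\mathcal L_+$. The set of these cells is therefore mapped onto itself.

This proves the claim.

**Step 4) What an unobserved worker sees.** For a vector $x$, define $x^\circ$ as follows. On each set $\{(j,\alpha)\}\times\mathcal L_+$ with $(j,\alpha)$ reachable, let it equal the mean of $x$ over that set. Let it be zero elsewhere. Then $(\tau x)^\circ=x^\circ$ for all $\tau\in\mathcal G$.

For $w\notin I$ and uniformly random $\tau\in\mathcal G$, we claim that

$$
\mathbf E_\tau\|P_w(\tau x-x^\circ)\|^2\le\frac3s\|x\|^2.\tag{13}
$$

An orbit $O$ of $\mathcal G$ has the form $\{(j,\alpha)\}\times\mathcal L'$, where $\mathcal L'$ is $\mathcal L_+$, $\mathcal L\setminus\mathcal L_+$ or $\mathcal L$. Every $w$-cell lies in a single orbit. The mean of $\tau x$ over such a cell is the mean of $s$ entries sampled without replacement from $O$. Its expectation is the orbit mean $\bar x_O$, and its variance is at most $(s|O|)^{-1}\sum_Ox^2$. These variances contribute at most $\|x\|^2/s$ to the left side of (13).

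On orbits with $\mathcal L'=\mathcal L_+$, we have $x^\circ=\bar x_O$, so there is no other contribution. On the remaining orbits, $x^\circ=0$, and the $w$-cells cover at most a fraction $2/s$ of $O$. Indeed, this fraction is exactly $2/s$ for $\mathcal L$, and removing the fully covered set $\mathcal L_+$ decreases it. Since $|O|\bar x_O^2\le\sum_Ox^2$, the orbit means contribute at most $2\|x\|^2/s$. This proves (13).

Next, let $\mathcal Y$ be the space of vectors that vanish outside $[T]\times\Omega_+^W$ and depend on that set only on $(j,\alpha)$. It is isometric to $L^2(\Omega_+^I)^T$ with the uniform probability measure.

For $X\in\mathcal Y$ and $w\notin I$, we have $P_wX=X$. Moreover, $p^w=q^w=X$ on the source, and both vanish off the source. Points off the source contribute nothing to the integrals in (8). Hence the restriction of $\phi_w$ to $\mathcal Y$ is the function $\Psi$ of Lemma 3, for every $w\notin I$.

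We have $x^\circ\in\mathcal Y$ and $x^\circ_T=0$. Lemma 3 therefore gives a unit vector $u=\Gamma/\|\Gamma\|\in\mathcal Y$ such that

$$
\langle\nabla\phi_w(x^\circ),u\rangle\le-1/50\qquad(w\notin I).
$$

Since $u\ge0$ and $u$ vanishes where $x^\circ\ge2$, the Cauchy–Schwarz inequality gives $\langle x^\circ,u\rangle\le2\sqrt T$.

Put $\delta_w=\|P_w(x-x^\circ)\|$. Since $P_wu=u$, we have $\langle x,u\rangle\le2\sqrt T+\delta_w$. The gradient $\nabla\psi(x)$ is a multiple of $x$ with coefficient in $[0,2\ell/R]$. Hence $\langle\nabla\psi(x),u\rangle\le1/100+\delta_w$. With (11), this gives

$$
\langle\nabla f_w(x),u\rangle\le-1/100+(C_1+1)\delta_w\qquad(w\notin I).
$$

For $w\in I$, use $\|\nabla f_w\|\le3\ell$. Averaging over $w$, we obtain, for every $x$,

$$
\|\nabla\bar f(x)\|\ge\frac1{100}-\frac{4\ell n}W-\frac{C_1+1}W\sum_{w\notin I}\delta_w.\tag{14}
$$

**Step 5) Completing the proof.** Choose $W=\lceil1600\,\ell n\rceil$. Then choose $s$ so large that $(C_1+1)R\sqrt{3/s}\le1/1600$. We claim that, for every $x$,

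$$
\mathbf P_\tau\big(\|\nabla\bar f(\tau x)\|\ge1/200\big)\ge3/4.\tag{15}
$$

If $\|x\|\ge R$, then $\|\nabla\psi(\tau x)\|\ge\sqrt2\,\ell$, so $\|\nabla\bar f(\tau x)\|\ge(\sqrt2-1)\ell>1/200$. If $\|x\|<R$, apply (14) at $\tau x$. Its second term is at most $1/400$. By (13) and Markov's inequality, its last term is at most $1/400$ with probability at least $3/4$. This proves (15).

Now fix the algorithm's random seed and the types $w_1,\dots,w_n$, and let $I$ be the set of these types. Suppose that the run on $\pi$ opens the set of types $S$, and let $\mathcal G$ be the corresponding group. By Step 3, the runs on $\pi$ and $\tau\pi$ receive identical functions at every stage, for every $\tau\in\mathcal G$. They therefore open the same workers and return the same $\hat x$.

Thus the event that the opened set of types is $S$ is a union of cosets $\mathcal G\pi$, and $\hat x$ is constant on each coset. Conditional on a coset, $\pi\hat x$ is distributed as $\tau x$ for a fixed $x$ and uniform $\tau$. Since $\|\nabla(\bar f\circ\pi)(\hat x)\|=\|\nabla\bar f(\pi\hat x)\|$, averaging (15) proves part 2. ∎

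### D. Proof of Proposition 1

Let $G_\infty(x)=\nabla g_{\xi,\zeta_1}(x)^\top\nabla F_\xi(g_\xi(x))$. The Lipschitz bounds justify differentiation under the expectations, so $\mathbf EG_\infty=\nabla f$.

Every $G_l$, including $G_\infty$, has norm at most $L_\xi$ and is $2L_\xi$-Lipschitz. This gives $\|\nabla f\|\le1$, $L=2$, $\bar L=4$ and $\mathbf E\|D_0\|^2\le1$. Furthermore,

$$
\mathbf E\|G_l(x)-G_\infty(x)\|^2\le\mathbf E\Big[L_\xi^2\,\Big\|2^{-l}\sum_{j\le2^l}g_{\xi,\zeta_j}(x)-g_\xi(x)\Big\|^2\Big]\le2^{-l}.
$$

This gives $\delta=2^{-J/2}$. For $l\ge1$, the triangle inequality gives $(\mathbf E\|D_l\|^2)^{1/2}\le(1+\sqrt2)2^{-l/2}$. ∎

### E. Proof of Proposition 2

Put

$$
\rho=(m/k)^{2/3},\qquad T=\lceil4\rho k\rceil,\qquad\lambda=(2m)^{-1/2}.
$$

Since $\rho k=m/\sqrt\rho\ge1$, we have $T\le5m/\sqrt\rho$. Take the functions of Theorem 2 for $T$ and $n$. We encode $h_w\circ\pi$ in the mean of the inner function in such a way that $m$ samples reveal nothing about it.

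**Step 1) The encoding.** The set $\mathcal H$ of all functions $h_w\circ\pi$, over all $w$ and $\pi$, is finite. Choose a prime $Q>\max\{2m,|\mathcal H|\}$. Assign distinct indices in $\mathbb F_Q$ to the elements of $\mathcal H$. Write $h^{[z]}$ for the function with index $z$, and put $h^{[z]}=0$ for unused indices.

Let $e_{t,z}$, for $(t,z)\in[2m]\times\mathbb F_Q$, be an orthonormal basis of $\mathbb R^{2mQ}$. For each polynomial $P$ over $\mathbb F_Q$ of degree at most $m$, put

$$
y_P=\lambda\sum_{t=1}^{2m}e_{t,P(t)} .
$$

Distinct polynomials agree at no more than $m$ points, so $\|y_P-y_{P'}\|\ge1$. Define

$$
\Lambda(x,y)=\sum_P\big(\max\{0,\,1-4\|y-y_P\|^2\}\big)^2\,h^{[P(0)]}(x).
$$

At most one summand is nonzero at any point. Each summand is $C^1$. By part 1 of Theorem 2, including the bound $0\le h_w\le1$, its first and second directional derivatives are bounded by $C$. Hence $\Lambda$ is $C$-Lipschitz and has a $C$-Lipschitz gradient.

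The function $\Lambda$ does not depend on the choice of $\pi$, and $\Lambda(x,y_P)=h^{[P(0)]}(x)$.

**Step 2) The population.** For a given $\pi$, draw a worker $\xi=(w,B,P)$ as follows. The type $w$ is uniform, and $B$ is an independent Bernoulli variable with mean $\rho$. The constant coefficient $P(0)$ is the index of $h_w\circ\pi$ if $B=1$, and is $0$ otherwise. The other $m$ coefficients of $P$ are independent and uniform.

With $A=c_0\sqrt\rho\,\lambda^2$, where $c_0$ is a small universal constant, set

$$
F_\xi(x,y)=A\,\tilde f_w(\pi x/\lambda)+\frac{AB}\rho\,\Lambda(x/\lambda,y/\lambda),\qquad g_{\xi,\zeta}(x)=\big(x,\,e_{\zeta,P(\zeta)}\big),
$$

where $\zeta$ is uniform on $[2m]$. Then $g_\xi(x)=(x,\lambda y_P)$, and consequently

$$
f(x)=A\,\bar f(\pi x/\lambda).\tag{16}
$$

The inner functions satisfy part 1 of Assumption 3. The first term of $F_\xi$ has Lipschitz constant at most

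$$
AC_0\sqrt T/\lambda=c_0C_0\sqrt{\rho T/(2m)}\le2c_0C_0,
$$

and its gradient has Lipschitz constant at most $c_0C_0$. For the second term, both constants are at most $c_0CB/\sqrt\rho$. The initial gap is at most $10AT\le25c_0$.

For small $c_0$, Assumption 3 therefore holds with $L_\xi=\frac12(1+B/\sqrt\rho)$. If $m=k$, then $\rho=1$ and $L_\xi\equiv1$.

**Step 3) Reduction to Theorem 2.** Let $\pi$ be uniform. We simulate the given algorithm in the model of Theorem 2. The simulator draws each $B_i$ and builds $F_{\xi_i}$ from $\tilde f_{w_i}\circ\pi$. If $B_i=0$, it generates the inner samples without any further information.

Suppose that $B_i=1$. By polynomial interpolation, the values of $P$ at any $m$ distinct nonzero points are independent and uniform, whatever $P(0)$ is. The simulator can therefore generate the first $m$ samples without opening the worker, repeating a value whenever an evaluation point recurs. If another sample is needed, it opens the worker, learns $P(0)$, and draws $P$ conditionally on the values already reported. This reproduces the distribution of the data exactly.

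At most $\sum_{i<k}B_i$ workers are opened. By Markov's inequality, this number reaches $T$ with probability at most $1/4$. In that event, the simulator stops before the $T$-th opening and returns $0$. In the adaptive case with $m=k$, at most $k-1<T$ workers are opened.

Theorem 2 and (16) show that, with probability at least $1/2$,

$$
\|\nabla f(\hat x)\|^2\ge\Big(\frac A{200\lambda}\Big)^2=c\,\frac\rho m=c\,(k^2m)^{-1/3}.
$$

This probability bound holds on average over $\pi$, and hence for at least one $\pi$. ∎

### F. Proof of Theorem 3

**Lower bounds.** Apply Proposition 2 with a maximizer $k$ in (3) and with $m=m_k$. For the uniform case, note that $m_{H+1}\le H$, and apply it with $m=k=H+1$.

**Upper bound.** Write $\mathcal R=\mathcal R(\mathbf m)\le1$. If $\mathcal R>1/2$, the bound follows from $\|\nabla f\|\le1$. Otherwise, let $J\ge0$ be the largest integer with $2^J\le1/(2\mathcal R)$. Then $2^{-J}<4\mathcal R$.

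For $0\le l\le J$, let $n_l$ be the number of workers with at least $2^l$ samples. We claim that

$$
n_l\ge2^J\,2^{(J-l)/2}.\tag{17}
$$

Put $k=\min\{\max\{n_l+1,2^l\},\,n+1\}$. Then $m_k\le2^l$ and $m_k\le k$. By (3),

$$
k\ge\mathcal R^{-3/2}2^{-l/2}\ge2^{3/2}\,2^J\,2^{(J-l)/2}>2^l .
$$

Hence $k=n_l+1$, and (17) follows.

Choose

$$
K=2^J,\qquad b_l=\lfloor2^{(J-l)/2}\rfloor,\qquad\beta_l=1/b_l .
$$

In round $t$, use the workers $t+1+iK$, for $0\le i<b_l$, at level $l$. By (17), each of them has at least $2^l$ samples. No worker appears in two rounds.

With these choices, $U=J+1$ and $V\le6(J+1)2^{-J/2}$. Theorem 1 and Proposition 1 give

$$
\mathbf E\|\nabla f(\hat x)\|^2\le C(J+1)^22^{-J}\le C\,\mathcal R\log^2(2/\mathcal R).\qquad∎
$$

### G. Proof of Theorem 4

**Lower bound.** Put $n=N$ and $m=k=\lceil\sqrt N\rceil$. The algorithm recruits at most $n$ workers. It takes more than $m$ samples from at most $N/(m+1)<k$ of them. The adaptive statement of Proposition 2 gives an error of at least $cN^{-1/2}$ in the uniform case.

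**Upper bound.** Choose

$$
K=2^J,\qquad b_l=\lceil2^{3(J-l)/4}\rceil,\qquad\beta_l=2^{-(J-l)/2}.
$$

Then

$$
U\le\sum_l2^{-(J-l)/8}\le C,\qquad V\le3\cdot2^{-J/2}\sum_l2^{-(J-l)/8}\le C2^{-J/2}.
$$

By Theorem 1 and Proposition 1, the error is at most $C2^{-J}$. The total cost is at most

$$
K\sum_lb_l(2^l+1)\le4\cdot4^J\sum_l2^{-(J-l)/4}\le26\cdot4^J .
$$

Take the largest $J$ with $26\cdot4^J\le N$. If $N<26$, use $\|\nabla f\|\le1$. In both cases the error is at most $CN^{-1/2}$. ∎

## VI. Conclusion

We determined the optimal error floor of non-convex composite optimization for arbitrary worker data sizes, up to a squared logarithm. A multilevel parallel momentum method attains it, and neither unlimited computation nor data reuse improves it beyond that factor. With a freely allocated budget, the sample complexity is $\Theta(\epsilon^{-4})$.

Three questions remain. First, our hard instances have at least exponentially large dimension, so they do not exclude better dimension-dependent rates. Second, the full formula (3) allows smoothness constants that are bounded only in mean square across workers. In the uniform case, we proved the h-index bound and the exact total complexity, but not every term of (3). Third, our lower bounds concern the whole composite class, and structured subclasses such as model-agnostic meta-learning may be easier.
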